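# A short proof of the span error bound for weighted SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The span bound limits the expected test error of a support vector machine by quantities computed from one trained model. Sarafis, Diou and Delopoulos established it for weighted SVM, referring to an argument of Vapnik and Chapelle for the central inequality. In this work, we give a short proof that starts from the optimality conditions and never evaluates an objective function. It consists of one sign comparison and two uses of the Cauchy–Schwarz inequality. We obtain: (a) the span bound, with the factor $\max(D,1/\sqrt{C_p})$ improved to $D$; and (b) the span-rule, as an equality case of the same estimate.

## 1. Introduction

Weighted SVM (Lin and Wang, 2002) attaches its own penalty $C_i$ to every training instance. The leave-one-out error is a natural criterion for choosing these penalties, but computing it requires repeated training. For standard SVM, Vapnik and Chapelle (2000) controlled this error through the *span* $S_p$, the distance from a support vector to a polytope built from the other support vectors.

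Sarafis, Diou and Delopoulos (2018) carried the theory over to weighted SVM. They determined when the polytope is non-empty, and derived a span bound (their Theorem 1) and the identity behind the span-rule (their Theorem 2). For the main estimate in each theorem, they refer the reader to the calculations of Vapnik and Chapelle. We show that neither calculation is needed.

### 1.1 Contribution of this work

- Lemma 2 shows that deleting a support vector with multiplier $\alpha_p^0$ moves the normal vector of the hyperplane by at most $\alpha_p^0S_p$. It also bounds the change in the prediction.
- Theorem 1 deduces the span bound of Sarafis et al., in a sharper form from which $1/\sqrt{C_p}$ is absent.
- Theorem 2 and Corollary 1 deduce the span-rule from the same lemma.

The only result about SVM that we take as known is the Karush–Kuhn–Tucker (KKT) characterization of a solution.

### 1.2 Organization

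Section 2 fixes the setting, and Section 3 describes the earlier proofs. Section 4 states the results and Section 5 concludes. Appendix A contains the proofs, followed by an example on the role of the stability assumption.

## 2. Preliminaries

### 2.1 The weighted SVM algorithm

A training set $T_l$ consists of $l\ge 2$ instances $(\mathbf x_i,y_i)$ with labels $y_i=\pm1$ and weights $C_i>0$. The $\mathbf x_i$ may lie in any real Hilbert space, so kernels are covered. Over affine functions $f(\mathbf x)=\mathbf w\cdot\mathbf x+b$, weighted SVM minimizes

$$\tfrac12\|\mathbf w\|^2+\sum_i C_i\max\bigl(0,\,1-y_if(\mathbf x_i)\bigr).\tag{1}$$

The dual problem maximizes $W(\boldsymbol\alpha)=\sum_i\alpha_i-\frac12\|\sum_i\alpha_iy_i\mathbf x_i\|^2$ subject to $0\le\alpha_i\le C_i$ and $\sum_i\alpha_iy_i=0$.

By the KKT theorem for convex quadratic programs, $\boldsymbol\alpha$ and $f$ are both optimal if and only if

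$$\sum_i\alpha_iy_i=0,\qquad \mathbf w=\sum_i\alpha_iy_i\mathbf x_i,\tag{2}$$

and, for every $i$,

$$0\le\alpha_i\le C_i,\qquad \alpha_i>0\Rightarrow y_if(\mathbf x_i)\le1,\qquad \alpha_i<C_i\Rightarrow y_if(\mathbf x_i)\ge1.\tag{3}$$

We call such a pair a *solution*. An instance with $\alpha_i>0$ is a *support vector*. It is *bounded* if $\alpha_i=C_i$ and *in-bound* otherwise. By (3), an in-bound support vector satisfies $f(\mathbf x_i)=y_i$.

A solution is *stable* if it has an in-bound support vector. Sarafis et al. (2018, Section 2.1) restrict attention to stable solutions throughout. We will indicate where this assumption is used.

### 2.2 The leave-one-out error theorem

The instances are drawn i.i.d., each together with its weight, and training selects a solution by any fixed measurable rule. We write $(\boldsymbol\alpha^0,f^0)$ for the solution on $T_l$, and $(\boldsymbol\alpha^p,f^p)$ for the solution after instance $p$ is deleted. Their normal vectors are $\mathbf w^0$ and $\mathbf w^p$. The test error is $R(f)=\Pr\{yf(\mathbf x)\le0\}$.

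A random sample may have an unstable solution, for instance when all its labels agree. We therefore make the restriction to stable solutions explicit:

- $\chi$ equals $1$ if the solution on a sample $T_{l-1}$ is stable, and $0$ otherwise.
- $\mathcal L$ is the number of indices $p$ for which $(\boldsymbol\alpha^p,f^p)$ is stable and $y_pf^p(\mathbf x_p)\le0$.

Under the assumption of Sarafis et al., $\chi=1$ and $\mathcal L$ counts all leave-one-out errors.

For each $p$, the reduced set is distributed as $T_{l-1}$, and the deleted instance is an independent test instance. Summing over $p$ gives the identity of Luntz and Brailovsky (1969) in the form

$$E_{T_{l-1}}\bigl[\chi\,R(f_{T_{l-1}})\bigr]=E_{T_l}[\mathcal L/l].\tag{4}$$

## 3. Related Work

Vapnik and Chapelle (2000) prove the span bound by comparing dual objective values. They construct one perturbation $\boldsymbol\delta$ that removes instance $p$ from $\boldsymbol\alpha^0$, and another, $\boldsymbol\gamma$, that inserts it into $\boldsymbol\alpha^p$. Optimality gives

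$$W(\boldsymbol\alpha^p+\boldsymbol\gamma)-W(\boldsymbol\alpha^p)\le W(\boldsymbol\alpha^0)-W(\boldsymbol\alpha^0-\boldsymbol\delta).\tag{5}$$

Both sides are expanded, and the size of $\boldsymbol\gamma$ is optimized. In the soft-margin case, $\boldsymbol\gamma$ must be shown to respect the box constraints, and the cap on its size produces the term $1/\sqrt C$. The span-rule takes a further calculation.

Sarafis et al. (2018) rely on these arguments and add the existence condition needed for unequal weights. Dhar et al. (2016) follow the same strategy for multiclass SVM. Raginsky and Recht (2026) give a compact two-sided comparison of objective values for hard-margin SVM without threshold. It bounds the leave-one-out hinge loss by $\alpha_p^0\|\mathbf x_p\|^2$ and does not involve the span.

For machines without a free threshold, Jaakkola and Haussler (1999) bound the effect of a deletion in terms of the deleted multiplier. Bousquet and Elisseeff (2002) and Zhang (2003) bound the displacement of the solution by combining the optimality of the two solutions with convexity. We borrow this idea: inequality (15) below is the familiar monotonicity of subgradients, for the hinge loss.

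Our addition is to apply monotonicity to the multipliers that define the span. The resulting inequality controls both the normal vector and the threshold. This removes the construction of $\boldsymbol\gamma$, its feasibility proof, both expansions in (5), and the optimization of the step size. We know of no earlier proof of the span bound along these lines.

## 4. Span Bound and Span-Rule for Weighted SVM

### 4.1 Span of a support vector in weighted SVM

Let $I$ and $B$ index the in-bound and the bounded support vectors of $\boldsymbol\alpha^0$, and put $m=|B|$. For any support vector $\mathbf x_p$, define

$$\Lambda_p=\Bigl\{\sum_{i\in I\setminus\{p\}}\lambda_i\mathbf x_i\;:\;\sum_{i\in I\setminus\{p\}}\lambda_i=1,\quad 0\le\alpha_i^0+y_iy_p\alpha_p^0\lambda_i\le C_i\ \text{ for } i\in I\setminus\{p\}\Bigr\}.\tag{6}$$

This set is compact. When it is non-empty, the *span* $S_p$ is its distance from $\mathbf x_p$.

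**Lemma 1.** *For a support vector $\mathbf x_p$, we have $\Lambda_p\ne\emptyset$ exactly when*

$$\sum_{i\in I\setminus\{p\},\;y_i=y_p}C_i\;+\;y_p\sum_{i\in B\setminus\{p\}}y_iC_i\;\ge\;0.\tag{7}$$

See Appendix A.1 for the proof.

For $p\in I$, this is Lemma 1 of Sarafis et al., and our proof is a condensed form of theirs. It serves only to express non-emptiness in terms of the weights.

### 4.2 Span bound for weighted SVM

Let $D$ be the diameter of the smallest ball containing $\mathbf x_1,\dots,\mathbf x_l$. The next lemma applies to in-bound and bounded support vectors alike.

**Lemma 2.** *Let $\mathbf x_p$ be a support vector with $\Lambda_p\neq\emptyset$. Then*

$$\|\mathbf w^0-\mathbf w^p\|\le\alpha_p^0S_p.\tag{8}$$

*If the solution $(\boldsymbol\alpha^p,f^p)$ is stable, then also*

$$y_p\bigl(f^0(\mathbf x_p)-f^p(\mathbf x_p)\bigr)\le\alpha_p^0S_pD.\tag{9}$$

See Appendix A.2 for the proof.

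Let $P$ be the set of $p\in I$ that satisfy (7), and let $k=|I\setminus P|$. Put $S=\max_{p\in P}S_p$, with $S=0$ if $P$ is empty.

**Theorem 1.** *Every training set satisfies*

$$\mathcal L\le D\sum_{p\in P}\alpha_p^0S_p+k+m.\tag{10}$$

*Consequently,*

$$\begin{aligned}E_{T_{l-1}}\bigl[\chi\,R(f_{T_{l-1}})\bigr]&\le E_{T_l}\left[\frac{D\sum_{p\in P}\alpha_p^0S_p+k+m}{l}\right]\\&\le E_{T_l}\left[\frac{S\sum_{p\in P}\max(D,1/\sqrt{C_p})\,\alpha_p^0+k+m}{l}\right].\end{aligned}\tag{11}$$

See Appendix A.3 for the proof.

For stable solutions $\chi=1$, and the outer inequality of (11) is Theorem 1 of Sarafis et al. The restriction to stable solutions is necessary for their bound as well as ours: Appendix A.5 shows that the outer inequality fails if $\chi$ is omitted and unstable solutions are admitted.

### 4.3 Span-rule for weighted SVM

We say that deleting instance $p$ *preserves the support vectors* if the in-bound and bounded support vectors of $\boldsymbol\alpha^p$ are indexed by $I\setminus\{p\}$ and $B\setminus\{p\}$, respectively. In this case (8) becomes an equality, and we recover Theorem 2 of Sarafis et al.

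**Theorem 2.** *Let $\mathbf x_p$ be a support vector whose deletion preserves the support vectors. Then $\Lambda_p\ne\emptyset$, condition (7) holds, and*

$$y_p\bigl(f^0(\mathbf x_p)-f^p(\mathbf x_p)\bigr)=\alpha_p^0S_p^2.\tag{12}$$

**Corollary 1 (Span-rule).** *If the solution on $T_l$ is stable and every deletion preserves the support vectors, then the leave-one-out error equals*

$$\frac1l\,\bigl|\{p\in I\cup B:\ \alpha_p^0S_p^2\ge y_pf^0(\mathbf x_p)\}\bigr|.$$

See Appendix A.4 for both proofs.

Sarafis et al. take the second sum of (7) over all of $B$. For $p\in B$ this adds $C_p>0$ to the left side, so their form of the condition follows too.

## 5. Conclusions

The span bound and the span-rule both follow from a single comparison of the KKT conditions before and after a deletion. The argument treats unequal weights exactly as it treats equal ones. Taking $C_i=C$ therefore also gives a short proof of the soft-margin bound of Vapnik and Chapelle for stable solutions, without the term $1/\sqrt C$.

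## Appendix A. Proofs

### A.1 Proof of Lemma 1

For $i\in I\setminus\{p\}$, put $r_i=C_i-\alpha_i^0$ if $y_i=y_p$, and $r_i=\alpha_i^0$ otherwise. Let $r$ be the sum of the $r_i$. The $i$-th box constraint in (6) confines $\alpha_p^0\lambda_i$ to an interval that contains $0$ and has right endpoint $r_i$.

Thus $\sum_i\lambda_i=1$ forces $\alpha_p^0\le r$. Conversely, if $\alpha_p^0\le r$, then $\lambda_i=r_i/r$ satisfies all the constraints. Finally,

$$r-\alpha_p^0=\sum_{i\in I\setminus\{p\},\;y_i=y_p}C_i\;-\;y_p\sum_{i\in I\cup\{p\}}y_i\alpha_i^0,$$

which equals the left side of (7) because $\sum_iy_i\alpha_i^0=0$. ∎

### A.2 Proof of Lemma 2

In this proof, $i$ and $j$ range over all indices other than $p$. Put

$$g=y_p(f^0-f^p),\qquad \mu_i=y_iy_p\,\frac{\alpha_i^p-\alpha_i^0}{\alpha_p^0},\qquad \mathbf v=\sum_i\mu_i\mathbf x_i.$$

Subtracting equations (2) for the two solutions gives

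$$\sum_i\mu_i=1,\qquad y_p(\mathbf w^0-\mathbf w^p)=\alpha_p^0(\mathbf x_p-\mathbf v).\tag{13}$$

Hence, for all $\mathbf x$,

$$g(\mathbf x_p)-g(\mathbf x)=\alpha_p^0\,(\mathbf x_p-\mathbf v)\cdot(\mathbf x_p-\mathbf x).\tag{14}$$

*The sign comparison.* Let $\mathbf z=\sum_i\lambda_i\mathbf x_i$ be the point of $\Lambda_p$ nearest to $\mathbf x_p$, with coefficients as in (6) and $\lambda_i=0$ for $i\notin I$. Put $a_i=\alpha_i^0+y_iy_p\alpha_p^0\lambda_i$.

The numbers $a_i$ satisfy (3) with the function $f^0$. Indeed, for $i\in I$ we have $0\le a_i\le C_i$ and $y_if^0(\mathbf x_i)=1$, while for $i\notin I$ we have $a_i=\alpha_i^0$.

If $\alpha_i^p>a_i$, then $\alpha_i^p>0$ and $a_i<C_i$, so (3) gives $y_if^p(\mathbf x_i)\le1\le y_if^0(\mathbf x_i)$. If $\alpha_i^p<a_i$, the same reasoning gives the reverse inequalities. Since $\alpha_i^p-a_i=y_iy_p\alpha_p^0(\mu_i-\lambda_i)$, we conclude that

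$$(\mu_i-\lambda_i)\,g(\mathbf x_i)\ge0\qquad\text{for every } i.\tag{15}$$

*Proof of (8).* The function $g$ is affine and $\sum_i\mu_i=\sum_i\lambda_i=1$, so summing (15) gives $g(\mathbf v)\ge g(\mathbf z)$. By (14) and Cauchy–Schwarz,

$$\|\mathbf x_p-\mathbf v\|^2\le(\mathbf x_p-\mathbf v)\cdot(\mathbf x_p-\mathbf z)\le\|\mathbf x_p-\mathbf v\|\,S_p.$$

Therefore

$$\|\mathbf x_p-\mathbf v\|\le S_p,\tag{16}$$

which is (8), by (13).

*Proof of (9).* There is an index $j$ with $g(\mathbf x_j)\le0$:

- If $\boldsymbol\mu\ne\boldsymbol\lambda$, then $\mu_j<\lambda_j$ for some $j$, because the two sums agree. Then (15) gives $g(\mathbf x_j)\le0$.
- If $\boldsymbol\mu=\boldsymbol\lambda$, stability provides $j$ with $0<a_j=\alpha_j^p<C_j$. Then (3) gives $f^0(\mathbf x_j)=y_j=f^p(\mathbf x_j)$, so $g(\mathbf x_j)=0$.

By (14), Cauchy–Schwarz and (16),

$$g(\mathbf x_p)\le g(\mathbf x_p)-g(\mathbf x_j)\le\alpha_p^0\,\|\mathbf x_p-\mathbf v\|\,\|\mathbf x_p-\mathbf x_j\|\le\alpha_p^0S_pD.\qquad∎$$

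### A.3 Proof of Theorem 1

Consider an index $p$ whose leave-one-out solution is stable.

If $\alpha_p^0=0$, deleting instance $p$ leaves (2) and (3) intact, so $f^0$ is optimal for the reduced problem. Both $f^0$ and $f^p$ then satisfy (2) and (3) with $\boldsymbol\alpha^p$. They have the same normal vector and agree at an in-bound support vector of $\boldsymbol\alpha^p$, so they coincide. Thus $y_pf^p(\mathbf x_p)=y_pf^0(\mathbf x_p)\ge1$, and $p$ is not an error.

If $p\in P$ is an error, then $y_pf^0(\mathbf x_p)=1$ and $y_pf^p(\mathbf x_p)\le0$. Lemmas 1 and 2 give $1\le\alpha_p^0S_pD$. Hence $P$ contributes at most $D\sum_{p\in P}\alpha_p^0S_p$ to $\mathcal L$.

There are only $k+m$ support vectors outside $P$, which proves (10). Taking expectations and using (4) gives the first inequality of (11). The second holds term by term. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Define $g$, $\mu_i$ and $\mathbf v$ as in A.2. Identities (13) and (14) use only (2), so they hold here.

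By assumption, $\mu_i=0$ for $i\notin I$. Also $\alpha_i^0+y_iy_p\alpha_p^0\mu_i=\alpha_i^p\in[0,C_i]$. Hence $\mathbf v\in\Lambda_p$, as Sarafis et al. observed, and Lemma 1 gives (7).

Since $\mathbf v\in\Lambda_p$, inequality (16) is an equality. For $i\in I\setminus\{p\}$, the instance is in-bound in both solutions, so $g(\mathbf x_i)=0$. Thus $g(\mathbf v)=0$, and (14) at $\mathbf x=\mathbf v$ reads $g(\mathbf x_p)=\alpha_p^0S_p^2$. This proves Theorem 2.

For the corollary, (12) shows that a support vector is an error exactly when $\alpha_p^0S_p^2\ge y_pf^0(\mathbf x_p)$. Deleting any other instance preserves $I\neq\emptyset$, so the solution is stable and, by A.3, no error occurs. ∎

### A.5 The stability assumption cannot be dropped

This example is not used in the proofs above. Take $l=3$ and $C_i=C=1/200$. Let $\mathbf x$ be uniform on $100$ orthonormal vectors, and let $y$ be an independent fair sign. Every classifier has test error at least $1/2$.

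We bound the last member of (11). By A.1, a non-empty $\Lambda_p$ contains a convex combination of training vectors, so $S\le\sqrt2$. Also $D\le2<1/\sqrt C$ and $\alpha_p^0\le C$. The term containing $S$ therefore contributes at most $\sqrt{2C}=0.1$. For the term $(k+m)/3$ there are three cases:

- Two of the vectors coincide. This has probability at most $0.03$, and $(k+m)/3\le1$.
- The vectors are distinct and the labels agree. Then $\boldsymbol\alpha^0=0$ and $k=m=0$.
- The vectors are distinct and the labels are $(+,+,-)$ up to order and sign. This has probability at most $3/4$. Conditions (2) and (3) hold with $\boldsymbol\alpha^0=(C/2,C/2,C)$ and $b=1-C/2$. The multipliers are unique because $W$ is strictly concave here. So $m=1$, and $k=0$ by (7).

The last member of (11) is thus at most $0.1+0.03+0.25=0.38<1/2$. Without the restriction to stable solutions, the bound fails for every rule of selecting a solution.

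Nor is it enough, in the underlying error count, for the solution on $T_l$ alone to be stable. In the third case that solution is stable, and the last numerator in (11) equals $1.1$. Yet $f^1(\mathbf x)=C(\mathbf x_2-\mathbf x_3)\cdot\mathbf x-\frac12$ is optimal after deleting instance $1$, and it misclassifies $\mathbf x_1$. The same holds with indices $1$ and $2$ exchanged, which gives at least two errors.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.
- S. Dhar, N. Ramakrishnan, V. Cherkassky and M. Shah. Universum learning for multiclass SVM. arXiv:1609.09162, 2016.
- T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics*, 1999.
- C.-F. Lin and S.-D. Wang. Fuzzy support vector machines. *IEEE Transactions on Neural Networks*, 13(2):464–471, 2002.
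- A. Luntz and V. Brailovsky. On estimation of characters obtained in statistical procedure of recognition (in Russian). *Technicheskaya Kibernetica*, 3, 1969.
- M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.
- I. Sarafis, C. Diou and A. Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.
- V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12(9):2013–2036, 2000.
- T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.
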